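# Mining Deviants Exactly in Time Near-Linear in the Series Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A deviant is a point of a time series that is better stored on its own than summarized in a histogram bucket. For $N$ points, storage $B\le N$ and the sum squared error, Jagadish, Koudas and Muthukrishnan gave the time bound $O(N^2(B-\kappa)\kappa^2)$ for finding the best $\kappa$ deviants, and $O(N^2B^3)$ for finding the best deviant set of any size.

We reduce these bounds to $O(N(B-\kappa)\kappa^2\log^3N)$, for $1\le\kappa<B$, and $O(NB^2\log^3N)$. Our algorithms are randomized and always return an optimal solution. The bounds are on expected time, with exact arithmetic at unit cost, and hold for every input. Deterministic versions take $O(N(B-\kappa)\kappa^3\log^2N)$ and $O(NB^3\log^2N)$ time.

The main tool is an inequality that bounds the effect of changing the number of deviants in a bucket, without reference to the value stored for the bucket.

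## 1 Introduction

Histograms are a standard way to summarize a sequence, but a few unusual values can account for much of their error. Jagadish, Koudas and Muthukrishnan [JKM99] turned this weakness into a definition of outliers for time series: points are *deviants* if storing them separately, at the price of one bucket each, improves the histogram. Their dynamic programs for finding the best deviants take time quadratic in the length of the series.

Consider the series $0,0,1,1,1$ and a single bucket. With no deviants the least squared error is $6/5$, with one it is $3/4$, and with two it is $0$. The second deviant gains more than the first, so no fixed penalty per deviant makes "one deviant" the best choice. Moreover, the best single deviant of the first three points is a $1$, while that of the whole series is a $0$. An exact algorithm must therefore account for the budget of deviants, and must allow the deviants of a bucket to change as the bucket grows.

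Can this be done without examining every pair of bucket endpoints? We show that it can. The table gives the running times for $1\le\kappa<B\le N$, under the sum squared error and with unit-cost exact arithmetic.

| | Best $\kappa$ deviants | Best deviant set |
|---|---|---|
| [JKM99] | $O(N^2(B-\kappa)\kappa^2)$ | $O(N^2B^3)$ |
| This paper, expected | $O(N(B-\kappa)\kappa^2\log(2\kappa)\log^2N)$ | $O(NB^2\log(2B)\log^2N)$ |
| This paper, deterministic | $O(N(B-\kappa)\kappa^3\log^2N)$ | $O(NB^3\log^2N)$ |

Throughout this range, the expected bounds improve the earlier ones by factors of $\Omega(N/\log^3N)$ and $\Omega(NB/\log^3N)$.

We cut a bucket in two and treat the halves separately, as functions of the value stored for the bucket. This removes the pairs of endpoints, but leaves three quantities to enumerate at each endpoint: the number of low deviants, the number of high deviants, and the budget spent elsewhere. Our main contribution is an exchange inequality that eliminates one of the three on each side of the cut.

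Section 2 gives notation and earlier work. Section 3 defines the problems and proves the exchange inequality. The algorithms are developed in Section 4, and Section 5 applies them to consensus deviants.

## 2 Background

The input is a sequence $X=v_1\cdots v_N$ of real numbers, not all equal (otherwise there is nothing to do). Let $\Omega=[\min_iv_i,\max_iv_i]$, and let $X(l,i]$ be the multiset $\{v_{l+1},\dots,v_i\}$. A histogram divides a sequence into intervals, called buckets, and stores one value for each. Its error is the sum of the squared differences between the points and the values of their buckets. The best value for a bucket is its mean, so we only consider values in $\Omega$.

As in [JKM99], arithmetic operations and comparisons are exact and take unit time. We use square roots only inside comparisons between expressions of constant size, where repeated squaring can remove them. We make no claim about bit complexity.

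Without deviants, dynamic programming finds an optimal histogram in $O(N^2B)$ time [Bel61, JKM+98], and faster approximation schemes are known [GKS06]. Johnson [Joh13] and Rigaill [Rig15] keep the value of the last bucket as a free variable and work with a lower envelope of parabolas. We borrow this representation. They use it to prune candidate boundaries, an approach continued with convex hulls in [RLFR26]. Fearnhead and Rigaill [FR19] apply it to a truncated squared loss, which amounts to a penalty per outlier. The example in Section 1 shows that a penalty cannot replace a budget.

The closest work on budgets is [JKM99] and two later papers. Muthukrishnan, Shah and Vitter [MSV04] find deviants on data streams, and Behar and Cohen [BC20] give polynomial algorithms for optimal histograms with outliers. We know of no earlier exact algorithm for our problems that is subquadratic in $N$ on all inputs.

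## 3 Deviants: Definitions and Structure

A bucket and a deviant each occupy one unit of storage. The following are Problems 3 and 2 of [JKM99], respectively.

**Problem 1 (Optimal $\kappa$ Deviants)** *Given $X$ and $1\le\kappa<B\le N$, delete $\kappa$ points so that the best histogram with $B-\kappa$ buckets on the remaining sequence has the least error.*

**Problem 2 (Optimal Deviant Set)** *Given $X$ and $1\le B\le N$, minimize the same error over all $0\le\kappa<B$ and all choices of $\kappa$ points.*

We let the buckets partition all $N$ positions, so that each deviant lies in a bucket, and we read every budget as "at most". This does not change the optimum. Deleting more points, discarding emptied buckets and splitting buckets never increase the error. Since $B\le N$, these operations turn such a solution into one that meets the budgets exactly.

For a multiset $Z$ and an integer $c\ge0$, let $R_Z(c,\mu)$ be the least value of $\sum(z-\mu)^2$ over the elements that remain after at most $c$ deletions from $Z$. It is nonincreasing in $c$, and it is zero for $c\ge|Z|$. For a union of multisets,

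$$R_{Y\cup Z}(c,\mu)=\min_{c_1+c_2=c}\ R_Y(c_1,\mu)+R_Z(c_2,\mu).\tag{1}$$

The least error of the bucket $X(l,i]$ with at most $c$ deviants is

$$F(l,i,c)=\min_{\mu\in\Omega}R_{X(l,i]}(c,\mu).$$

### 3.1 Windows

Let $Z$ have elements $z_1\le\dots\le z_n$. For an integer $\delta$, write $\delta^+=\max(\delta,0)$ and $\delta^-=\max(-\delta,0)$.

**Definition 1** *For integers $\delta$ and $t\ge0$ with $|\delta|+2t\le n$, the window $(\delta,t)$ deletes the $\delta^++t$ lowest and the $\delta^-+t$ highest elements of $Z$. Its size is the number $|\delta|+2t$ of deleted elements. We write $P_{\delta,t}(\mu)$ for the sum of $(z-\mu)^2$ over the elements it keeps. The window straddles $\mu$ if its low deletions are all at most $\mu$ and its high deletions are all at least $\mu$.*

Every window of size $c$ satisfies $P_{\delta,t}(\mu)\ge R_Z(c,\mu)$. The next fact is familiar from least trimmed squares [RL87], and is used for deviants in [MSV04].

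**Lemma 1** *For every $0\le c\le n$ and every $\mu$, some window $(\delta,t)$ of size $c$ straddles $\mu$ and has $P_{\delta,t}(\mu)=R_Z(c,\mu)$.*

**Proof.** It is optimal to delete $c$ elements farthest from $\mu$. They can be taken to be some lowest elements among those at most $\mu$, together with some highest elements among those above $\mu$. ∎

The bounds of [JKM99] need a small repair, for which we claim no priority. The routine *ComputeF\** of that paper only extends optimal solutions for shorter prefixes. On $0,0,1,1,1$ with one deviant it returns $1$, whereas the optimum is $3/4$. Trying all windows corrects this within the stated bounds. Counting buckets and deviants together then solves Problem 2 in $O(N^2B^2)$ time. Our expected bound improves on this as well, by a factor of $\Omega(N/\log^3N)$.

### 3.2 The Exchange Inequality

Fix $\delta$. For $j\ge1$ with $|\delta|+2j\le n$, the *$j$-th pair* consists of $z_{\delta^++j}$ and $z_{n+1-\delta^--j}$. These are the two elements that window $(\delta,j)$ deletes and window $(\delta,j-1)$ keeps. Let $r_{\delta,j}$ be half the distance between them, and put $r_{\delta,j}=0$ if $|\delta|+2j>n$. For integers $t\ge0$ define

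$$\Psi_\delta(t)=\sum_{j=1}^{t}r_{\delta,j}^2 .$$

The pairs are nested, so $r_{\delta,j}$ is nonincreasing in $j$ and $\Psi_\delta$ is concave.

**Lemma 2** *Let the window $(\delta,t)$ have size $c$ and straddle $\mu$. Then, for every integer $d\ge-t$,*

$$R_Z(c+d,\mu)\le P_{\delta,t}(\mu)+\Psi_\delta(t)-\Psi_\delta(t+d).$$

**Proof.** Suppose $d\ge0$. The window keeps those of the pairs $t+1,\dots,t+d$ that exist. Wherever $\mu$ lies, one member of the $j$-th pair is at distance at least $r_{\delta,j}$ from it. Delete such a member from each of these pairs. This makes at most $d$ further deletions, and lowers the error by at least $\Psi_\delta(t+d)-\Psi_\delta(t)$.

Suppose $d<0$. The window deletes the pairs $t+d+1,\dots,t$, and $\mu$ lies between the two members of each. Hence one member of the $j$-th pair is at distance at most $r_{\delta,j}$ from $\mu$. Restore such a member from each of these pairs. This leaves $c+d$ deletions, and raises the error by at most $\Psi_\delta(t)-\Psi_\delta(t+d)$. ∎

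The correction $\Psi_\delta(t)-\Psi_\delta(t+d)$ does not depend on $\mu$. This will let us discard candidate solutions without knowing the value of their last bucket.

## 4 Algorithms

Fix a budget bound $K$ with $1\le K\le N$. Both problems will be reduced to evaluating

$$T(i,k)=\min_{0\le l<i,\ \ 0\le m\le k}\ A(l,m)+F(l,i,k-m)\tag{2}$$

for $1\le i\le N$ and $0\le k\le K$. Each row $A(l,\cdot)$ is finite and nonincreasing. It describes the cost of the points before the last bucket.

Choose a cut $h$, and a set $I$ of left endpoints $l\le h$. For $0\le k\le K$ let

$$L_k(\mu)=\min_{l\in I}\ \min_{0\le m\le k}\ A(l,m)+R_{X(l,h]}(k-m,\mu).\tag{3}$$

Note that $L_{k+1}\le L_k$. By (1), for a fixed $i>h$, the least term of (2) with $l\in I$ is

$$G(k)=\min_{0\le c\le k}\ \min_{\mu\in\Omega}\ L_{k-c}(\mu)+R_{X(h,i]}(c,\mu).\tag{4}$$

We first describe the functions $L_k$ by few parabolas, then show how to search them, and finally evaluate (4) with few searches. Here a *parabola* is a polynomial $a\mu^2+a'\mu+a''$ with $a\ge0$.

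The *summary* of a multiset consists of its size, its sum, its sum of squares, and sorted lists of its $2K$ lowest and $2K$ highest elements (all elements, if there are fewer). Inserting an element into a summary takes $O(K)$ time. From a summary, prefix sums give in $O(K^2)$ time the parabolas $P_{\delta,t}$ of all windows of size at most $K$, and all $\Psi_\delta(t)$ with $|\delta|\le K$ and $t\le K$.

### 4.1 The Left Part of a Bucket

Fix $l\in I$. Write $A(m)=A(l,m)$, $Z=X(l,h]$ and $n=|Z|$. Listing every combination of a value $m$ and a window could produce $\Theta(K^3)$ parabolas. We list fewer, as follows.

For each $|\delta|\le K$ and $0\le u\le K$, let $m=m(\delta,u)$ be the largest minimizer of

$$A(m)-\Psi_\delta(u-m),\qquad 0\le m\le u.\tag{5}$$

Put $t=u-m$ and $k=m+|\delta|+2t$. If the window $(\delta,t)$ exists and $k\le K$, list the parabola $A(m)+P_{\delta,t}$ with the *label* $k$.

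**Lemma 3** *The list has $O(K^2)$ parabolas, and can be computed from the summary of $Z$ in $O(K^2\log(2K))$ time. For every $0\le k\le K$ and every $\mu$, the least value at $\mu$ of a listed parabola with label $k$ is*

$$\min_{0\le m\le k}A(m)+R_Z(k-m,\mu).$$

**Proof.** No parabola with label $k$ lies below this minimum, because $P_{\delta,t}\ge R_Z(|\delta|+2t,\cdot)$. We show that one of them attains it.

Let $m$ be the largest minimizer for the given $k$ and $\mu$, and put $c=k-m$. Then $c\le n$. Otherwise $R_Z(c-1,\mu)=0$ and $A(m+1)\le A(m)$, so $m+1$ would also be a minimizer. Take the window $(\delta,t)$ of size $c$ from Lemma 1, and put $u=m+t\le k$.

For any $0\le m'\le u$, apply Lemma 2 with $d=m-m'\ge-t$. This gives

$$\begin{aligned}A(m)+P_{\delta,t}(\mu)&\le A(m')+R_Z(k-m',\mu)\\&\le A(m')+P_{\delta,t}(\mu)+\Psi_\delta(u-m)-\Psi_\delta(u-m').\end{aligned}$$

The first inequality is strict when $m'>m$. Cancelling $P_{\delta,t}(\mu)$ shows that $m$ is the largest minimizer of (5). Hence $A(m)+P_{\delta,t}$ is listed with label $k$.

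For the time bound, let $m<m'\le u$. By concavity, $\Psi_\delta(u-m)-\Psi_\delta(u-m')$ is nonincreasing in $u$. So if $m'$ is at least as good as $m$ in (5), it remains so for all larger $u$. It follows that $m(\delta,u)$ is nondecreasing in $u$. We use the usual search for monotone minima [AKM+87]: solve the middle $u$ by scanning, and recurse on each side with the restricted range of $m$. This takes $O(K\log(2K))$ time for each $\delta$. ∎

Pooling the lists over all $l\in I$ expresses each $L_k$ as a minimum of parabolas, with $O(|I|K^2)$ parabolas over all labels together.

### 4.2 Searching an Envelope

We next need to minimize the sum of some $L_k$ and the parabola of a window. The leading coefficient of that parabola is the number of points kept, an integer between $0$ and $N$. The structure below combines two standard tools, lower envelopes [SA95] and path copying [ST86].

**Lemma 4** *Let $L$ be the minimum of $\nu\le N^{O(1)}$ parabolas. After $O(\nu\log N)$ preprocessing time, the following query takes $O(\log N)$ time. Given an integer $0\le x\le N$ and a real $y$, return*

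$$\min_{\mu\in\Omega}L(\mu)+x\mu^2-2y\mu,$$

*together with a parabola and a point $\mu$ that attain it.*

**Proof.** Two distinct parabolas meet at most twice. Hence $\Omega$ divides into at most $2\nu-1$ closed intervals $J_1,J_2,\dots$, ordered from left to right, on each of which $L$ is a single parabola. They can be computed in $O(\nu\log(2\nu))$ time [SA95]. Let

$$g_s(x,y)=\min_{\mu\in J_s}L(\mu)+x\mu^2-2y\mu .$$

We must minimize $g_s(x,y)$ over $s$. For fixed $x$, the function $g_s(x,\cdot)$ has at most three polynomial pieces, each of degree at most two, and these can be found in $O(1)$ time.

In an increasing list of indices, let $s^-$ and $s^+$ denote the neighbors of $s$. Call an interior index $s$ *needed at $x$* if $g_s(x,y)<\min(g_{s^-}(x,y),g_{s^+}(x,y))$ for some $y$. This can be tested in $O(1)$ time. Deleting an index that is not needed at $x$ leaves the minimum over the list unchanged at $(x,y)$, for every $y$. We use two further facts.

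(a) *An index needed at $x$ is needed at every $x'>x$.* Let $y$ be a witness, and let $\mu_0\in J_s$ attain $g_s(x,y)$. Add $(x'-x)(\mu-\mu_0)^2$ to the objective. This does not change its value at $\mu_0$ and lowers no other value. Up to a constant, the result is the objective for $x'$ and $y+(x'-x)\mu_0$.

(b) *If every interior index is needed at $x$, then for every $y$, $g_{s^-}(x,y)\le g_s(x,y)$ implies $g_s(x,y)<g_{s^+}(x,y)$.* First, for $s<s'$ the difference $g_s-g_{s'}$ is nondecreasing in $y$. Indeed, let $\xi$ separate $J_s$ from $J_{s'}$. Raising $y$ by $\eta>0$ changes the objective by at least $-2\eta\xi$ on $J_s$, and by at most $-2\eta\xi$ on $J_{s'}$.

Now let $y_s$ be a witness for $s$. The difference $g_{s^-}-g_s$ is positive at $y_s$, so if it is nonpositive at $y$ then $y<y_s$. The difference $g_s-g_{s^+}$ is negative at $y_s$, and therefore also at $y$. This proves (b).

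*Preprocessing.* Start with the list of all indices and a clock set to $N$. The *expiry* of an interior index is the largest integer in $[0,N]$ at which it is not needed, or $-1$ if there is none. By (a), binary search finds it in $O(\log N)$ time. Keep the expiries in a heap.

While some expiry is nonnegative, take an index of largest expiry. Lower the clock to that expiry if the clock is higher. Delete the index, stamp the deletion with the clock, and recompute the expiries of its interior neighbors. There are $O(\nu)$ deletions.

Let $\Lambda_x$ be the list after all deletions with stamp at least $x$. Each of these removed an index of expiry at least $x$, which by (a) was not needed at $x$. So $\Lambda_x$ gives the correct minimum for every $y$. Also, every expiry in $\Lambda_x$ is below $x$, since otherwise there would be another deletion with stamp at least $x$. Thus (b) applies to $\Lambda_x$.

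Store the list in a fixed balanced binary tree over the indices. Each node records the first and last surviving index below it. A deletion copies one root-to-leaf path, so all versions are retained in $O(\nu\log N)$ time and space.

*Query.* Find the version $\Lambda_x$ by binary search on the stamps, and descend its tree. If only one child has survivors, go to it. Otherwise, the last survivor $s$ on the left and the first survivor on the right are neighbors. Go left if $g_s(x,y)\le g_{s^+}(x,y)$, and right if not. By (b), the descent ends at a minimizing index.

Finally, minimize the parabola of that index, plus $x\mu^2-2y\mu$, over all of $\Omega$. The value is the same, because the parabola is nowhere below $L$, and it is obtained without square roots. ∎

### 4.3 The Right Part of a Bucket

Fix $i>h$. Windows and the functions $\Psi_\delta$ now refer to $Z=X(h,i]$, and $n=|Z|$. We want all the values $G(0),\dots,G(K)$ of (4).

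On the left, the known values $A(m)$ told us which windows to use. On the right, their role is played by the values $G(k)$ themselves, which are unknown. We compute these in random order, and let the earlier ones restrict the search for the later ones.

To break ties we use a formal positive infinitesimal $\epsilon$. That is, expressions $a+a'\epsilon$ are stored as pairs, added componentwise and compared lexicographically. Define

$$\hat G(k)=\min_{0\le c\le k}\ \min_{\mu\in\Omega}\ L_{k-c}(\mu)+R_Z(c,\mu)+\epsilon c^2,$$

$$\Phi_\delta(t)=\Psi_\delta(t)-2\epsilon\,t(t+|\delta|).$$

The first component of $\hat G(k)$ is $G(k)$. The increments of $\Phi_\delta$ are strictly decreasing.

A *cell* is a pair $(\delta,u)$ with $|\delta|\le K$ and $0\le u\le K$. A budget $k$ with $u\le k\le K$ has in this cell the *score*

$$W_{\delta,u}(k)=\hat G(k)+\Phi_\delta(k-u).$$

To *probe* the cell for $k$, put $t=k-u$ and $c=|\delta|+2t$. If $c>\min(k,n)$, return $+\infty$. Otherwise return

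$$\min_{\mu\in\Omega}L_{k-c}(\mu)+P_{\delta,t}(\mu)+\epsilon c^2 .$$

A probe takes $O(\log N)$ time by Lemma 4, and its result is never below $\hat G(k)$.

**Lemma 5** *For every $0\le k\le K$ there is a cell $(\delta,u)$ with $u\le k$ such that its probe for $k$ returns $\hat G(k)$, and $W_{\delta,u}(k)>W_{\delta,u}(k')$ for all $k'\ne k$ with $u\le k'\le K$.*

**Proof.** Let $(c,\mu)$ attain $\hat G(k)$. Then $c\le n$, since otherwise $c-1$ would give a smaller value, as $R_Z(c-1,\mu)=0$ and $L_{k-c+1}\le L_{k-c}$. Take the window $(\delta,t)$ of size $c$ from Lemma 1, and put $u=k-t$. The probe of $(\delta,u)$ for $k$ returns $\hat G(k)$.

Let $k'=k+d$, where $d\ne0$ and $u\le k'\le K$. Then $d\ge-t$ and $0\le c+d\le k'$. Use $(c+d,\mu)$ in the definition of $\hat G(k')$, and apply Lemma 2:

$$\hat G(k')\le\hat G(k)+\Psi_\delta(t)-\Psi_\delta(t+d)+\epsilon(2cd+d^2).$$

Since $c=|\delta|+2t$, we also have

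$$\Phi_\delta(t)-\Phi_\delta(t+d)=\Psi_\delta(t)-\Psi_\delta(t+d)+\epsilon(2cd+2d^2).$$

Hence $\hat G(k')+\Phi_\delta(t+d)<\hat G(k)+\Phi_\delta(t)$. As $t=k-u$ and $t+d=k'-u$, this is the required inequality. ∎

So a budget only needs to probe cells in which its score beats every score seen so far. Although that score is not known in advance, these cells can be identified by probing in the right order. Each cell $(\delta,u)$ keeps an *owner*, which is a budget of highest score among the budgets $k\ge u$ already finished.

**Algorithm *Complete***

1. Probe every cell for $K$. The least result is $\hat G(K)$. Make $K$ the owner of every cell.
2. For each $k\in\{0,\dots,K-1\}$, in uniformly random order, do the following.
   - (i) Define the *key* of a cell $(\delta,u)$ with $u\le k$ and owner $o$ to be $W_{\delta,u}(o)-\Phi_\delta(k-u)$.
   - (ii) Set $\theta=+\infty$, and go through these cells in nondecreasing order of key. If the key of the next cell is at least $\theta$, or no cell remains, end the scan. Otherwise probe the cell for $k$, and lower $\theta$ to the result if the result is smaller.
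   - (iii) Record $\hat G(k)=\theta$, and make $k$ the owner of every cell just probed.

The analysis counts records in a random order, as in Chan's randomized optimization technique [Cha99].

**Lemma 6** *Given the summary of $Z$ and the structures of Lemma 4 for $L_0,\dots,L_K$, algorithm Complete computes $G(0),\dots,G(K)$ in expected time $O(K^2\log(2K)\log N)$. For every order of the budgets it is correct and takes $O(K^3\log N)$ time.*

**Proof.** *Correctness.* Step 1 is correct by Lemma 5. Consider a later budget $k$, and assume that the earlier values and the owners are correct. Call a cell *open* if its key is below $\hat G(k)$. Equivalently, $k$ has a strictly higher score there than the owner.

The open cells come first in key order. None of them ends the scan, because $\theta\ge\hat G(k)$ at all times. The cell of Lemma 5 is open, so $\theta=\hat G(k)$ once all open cells have been probed. The scan then ends. Thus exactly the open cells are probed, and step (iii) records the right value and the right owners.

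*Number of probes.* Fix a cell $(\delta,u)$. Its scores do not depend on the random order. Among the budgets $u,\dots,K-1$, the $j$-th to be processed has a strictly higher score than the preceding $j-1$ with probability at most $1/j$. So the cell is probed at most $2+\ln K$ times in expectation, including step 1, and never more than $K+1$ times. There are $(2K+1)(K+1)$ cells.

*Producing the key order.* We cannot afford to compute all keys for every $k$. Fix $\delta$. Because the increments of $\Phi_\delta$ are strictly decreasing, for $k_1<k_2$ the difference

$$\Phi_\delta(k_2-u)-\Phi_\delta(k_1-u)\quad\text{is strictly increasing in }u\le k_1.\tag{6}$$

It follows that owners are nondecreasing in $u$. Suppose instead that $u<u'$ had owners $o>o'$. Then $u<u'\le o'<o$ and $W_{\delta,u}(o)\ge W_{\delta,u}(o')$. By (6), $W_{\delta,u'}(o)>W_{\delta,u'}(o')$, which contradicts the choice of $o'$.

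When $k$ is about to be processed, the cells with $u\le k$ therefore form a first run with owners below $k$ and a second run with owners above $k$. Either run may be empty. Binary search finds the division. The key at $u$ is the maximum, over finished budgets $o\ge u$, of

$$\hat G(o)+\Phi_\delta(o-u)-\Phi_\delta(k-u).\tag{7}$$

By (6), this expression increases with $u$ if $o>k$, and decreases with $u$ if $o<k$. For $u<u'$ in the second run, substituting the owner of $u$ in (7) shows that the key at $u$ is at most the key at $u'$. For $u<u'$ in the first run, substituting the owner of $u'$ shows the reverse inequality. Hence each run is already sorted by key, starting from the division.

There are $O(K)$ runs over all $\delta$, and any key can be evaluated in $O(1)$ time. We merge the runs with a heap. This costs $O(K\log(2K))$ time to set up for each $k$, and $O(\log(2K))$ time per probe. Adding the $O(\log N)$ cost of each probe gives both bounds. ∎

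### 4.4 Optimal $\kappa$ Deviants

We evaluate (2) by divide and conquer on the endpoints. Set all $T(i,k)$ to $+\infty$ and call *Solve*$(0,N)$.

If $\alpha=\beta$, the procedure *Solve*$(\alpha,\beta)$ obtains the row $A(\alpha,\cdot)$ and returns. Otherwise it puts $h=\lfloor(\alpha+\beta)/2\rfloor$ and proceeds as follows.

1. Call *Solve*$(\alpha,h)$.
2. For $l=h,h-1,\dots,\alpha$, maintain the summary of $X(l,h]$ and compute the list of Lemma 3. Pool the lists by label, and build the structure of Lemma 4 for each $L_k$, where $I=\{\alpha,\dots,h\}$.
3. For $i=h+1,\dots,\beta$, maintain the summary of $X(h,i]$ and run *Complete*. For each $k$, replace $T(i,k)$ by $\min(T(i,k),G(k))$.
4. Discard the structures and call *Solve*$(h+1,\beta)$.

**Lemma 7** *Suppose that each row $A(l,\cdot)$ is finite and nonincreasing, and is either given or, for $l\ge1$, computable from $T(l,\cdot)$ in $O(K)$ time. Then Solve evaluates (2) in expected time $O(NK^2\log(2K)\log^2N)$, and in worst-case time $O(NK^3\log^2N)$.*

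**Proof.** Each pair $l<i$ is separated by the cut of exactly one call. By (3), (4) and Lemmas 3 and 6, that call accounts for all terms of (2) with this $l$ and $i$. Every call that updates $T(i,\cdot)$ does so before *Solve*$(i,i)$ is reached. Thus $A(i,\cdot)$ is obtained from final values, and before it is used.

Consider a call with $w=\beta-\alpha+1$. Step 2 handles $O(wK^2)$ parabolas and takes $O(wK^2\log N)$ time. Step 3 takes $O(wK^2\log(2K)\log N)$ expected time, and $O(wK^3\log N)$ time in the worst case. The values of $w$ sum to at most $N+1$ on each of the $O(\log N)$ levels of the recursion. ∎

To recover solutions, each listed parabola carries its pair $(l,m)$. Each entry $T(i,k)$ stores this pair and the point $\mu$ from the probe that produced it. The last bucket is then $X(l,i]$, and its deviants can be taken to be the $\min(k-m,i-l)$ points farthest from $\mu$. With linear-time selection, a whole solution is traced back in $O(N)$ time.

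Below, $M=1+N(\max\Omega-\min\Omega)^2$ marks infeasible states. It exceeds the error of every solution.

**Theorem 1** *With unit-cost exact arithmetic, Problem 1 can be solved by a randomized algorithm that is always correct and takes expected time*

$$O\big(N(B-\kappa)\kappa^2\log(2\kappa)\log^2N\big).$$

*It can also be solved deterministically in $O(N(B-\kappa)\kappa^3\log^2N)$ time.*

**Proof.** Take $K=\kappa$. For $j\ge1$, let $E_j(i,k)$ be the least error on $v_1\cdots v_i$ with at most $j$ buckets and at most $k$ deviants. Put $E_j(0,k)=0$ for all $j\ge0$, and $E_0(i,k)=M$ for $i\ge1$. All rows are nonincreasing in $k$.

Separating the last bucket shows that $T=E_j$ satisfies (2) with $A=E_{j-1}$. A term containing $M$ is never the least, since the terms with $l=0$ are smaller. Apply Lemma 7 for $j=1,\dots,B-\kappa$, and trace back from $E_{B-\kappa}(N,\kappa)$. For the deterministic bound, use any fixed order in *Complete*. ∎

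### 4.5 Optimal Deviant Set

When the number of deviants is free, buckets and deviants can share one counter. A single evaluation of (2) then suffices.

**Theorem 2** *With unit-cost exact arithmetic, Problem 2 can be solved by a randomized algorithm that is always correct and takes expected time*

$$O\big(NB^2\log(2B)\log^2N\big).$$

*It can also be solved deterministically in $O(NB^3\log^2N)$ time.*

**Proof.** Take $K=B$. For $i\ge1$, let $T(i,k)$ be the least error on $v_1\cdots v_i$ with at most $k+1$ units of storage. Put $A(0,m)=0$ for all $m$. For $l\ge1$, put $A(l,0)=M$ and $A(l,m)=T(l,m-1)$ for $m\ge1$. These rows are nonincreasing.

The last bucket of a solution takes one unit. The other $k$ units are divided into at most $m$ for the preceding points and at most $k-m$ for the deviants of the last bucket. Terms containing $M$ are again never the least, so (2) holds. Lemma 7 computes the table, and we trace back from $T(N,B-1)$. ∎

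## 5 Mining Consensus Deviants

For data mining, [JKM99] proposes computing an optimal deviant set for each of several budgets, and reporting the points that occur most often. With storage up to $B_m$ and up to $k_m$ deviants, the bound given there is $O(N^2B_mk_m^2)$. Since our algorithm fills the whole table, this bound improves in the same way.

**Corollary 1** *Let $1\le k_m<B_m\le N$. With unit-cost exact arithmetic, we can compute an optimal set of $k$ deviants for storage $B$, for all $k\le k_m$ and $k<B\le B_m$, in expected time*

$$O\big(NB_mk_m^2\log(2k_m)\log^2N\big).$$

*The same bound covers ranking the points by how often they occur in any chosen subfamily of these sets.*

**Proof.** Compute $E_1,\dots,E_{B_m}$ as in Theorem 1, with $K=k_m$. Each of the $O(B_mk_m)$ sets is traced back from $E_{B-k}(N,k)$ in $O(N)$ time. Counting occurrences and sorting the counts fit within the stated bound. ∎

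## 6 Conclusion

We have shown that optimal deviants under the sum squared error can be found with $N\,\mathrm{polylog}\,N$ arithmetic operations, times a polynomial in the budgets. In expectation, that polynomial is no larger than in the bounds of [JKM99], and for the optimal deviant set it is smaller by a factor of $B$. The results are theoretical, and we have not implemented the algorithms.

Two questions remain. Randomness is used only to order the budgets in *Complete*, and we do not know whether the expected bounds can be met deterministically. Also, those bounds exceed the sizes of the dynamic programming tables by a factor of $\kappa$ or $B$, apart from logarithms. We do not know whether this factor is necessary.

## References

[AKM+87] A. Aggarwal, M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric Applications of a Matrix-Searching Algorithm. *Algorithmica*, 2, 1987.

[BC20] R. Behar and S. Cohen. Optimal Histograms with Outliers. *Proceedings of EDBT*, 2020.

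[Bel61] R. Bellman. On the Approximation of Curves by Line Segments Using Dynamic Programming. *Communications of the ACM*, 4(6), 1961.

[Cha99] T. M. Chan. Geometric Applications of a Randomized Optimization Technique. *Discrete and Computational Geometry*, 22, 1999.

[FR19] P. Fearnhead and G. Rigaill. Changepoint Detection in the Presence of Outliers. *Journal of the American Statistical Association*, 114, 2019.

[GKS06] S. Guha, N. Koudas, and K. Shim. Approximation and Streaming Algorithms for Histogram Construction Problems. *ACM Transactions on Database Systems*, 31(1), 2006.

[JKM+98] H. V. Jagadish, N. Koudas, S. Muthukrishnan, V. Poosala, K. C. Sevcik, and T. Suel. Optimal Histograms with Quality Guarantees. *Proceedings of VLDB*, pages 275–286, 1998.

[JKM99] H. V. Jagadish, N. Koudas, and S. Muthukrishnan. Mining Deviants in a Time Series Database. *Proceedings of VLDB*, pages 102–113, 1999.

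[Joh13] N. A. Johnson. A Dynamic Programming Algorithm for the Fused Lasso and $L_0$-Segmentation. *Journal of Computational and Graphical Statistics*, 22(2), 2013.

[MSV04] S. Muthukrishnan, R. Shah, and J. S. Vitter. Mining Deviants in Time Series Data Streams. *Proceedings of SSDBM*, 2004. Also DIMACS Technical Report 2003-43.

[Rig15] G. Rigaill. A Pruned Dynamic Programming Algorithm to Recover the Best Segmentations with 1 to $K_{\max}$ Change-Points. *Journal de la Société Française de Statistique*, 156(4), 2015.

[RL87] P. J. Rousseeuw and A. M. Leroy. *Robust Regression and Outlier Detection.* Wiley, 1987.

[RLFR26] G. Romano, A. Liehrmann, P. Fearnhead, and G. Rigaill. Papillon: Pruning Dynamic Programming for Univariate Changepoint Detection by Comparing Means. arXiv:2612.34762, 2026.

[SA95] M. Sharir and P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications.* Cambridge University Press, 1995.

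[ST86] N. Sarnak and R. E. Tarjan. Planar Point Location Using Persistent Search Trees. *Communications of the ACM*, 29(7), 1986.
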